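\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\tail}[2]{#1_{\overline{[#2]}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Optimal Concentration Bounds for Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which error distributions a linear sketch can achieve when it estimates the coordinates of a vector $x\in\R^n$. Fix a measure of compressibility $\norm{\cdot}$, such as an $\ell_p$ norm with $p\le 2$ or a power law. Fix also any tail bound
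\[
\Pr\bigl[|\wh x_i-x_i|>\eps_t\norm{x}\bigr]\le e^{-t}\qquad(1\le t\le T=O(\log n)),
\]
with the $\eps_t$ below a small constant. We show that the optimal number of measurements is
\[
\Theta\Bigl(\,\sup_{\norm{x}\le1}\ \sum_{j}\ \max_t\ t\cdot\min\{1,x_j^2/\eps_t^2\}\Bigr)
\]
whenever this quantity is at most $n^{1-\Omega(1)}$. The same number of words is optimal for arbitrary turnstile streaming algorithms with free randomness. The upper bound comes from a weighted form of Count-Sketch, and the Gaussian tail bound of Minton and Price corresponds to equal weights. For each $\ell_p$ norm with $p\le2$, one sketch is optimal at all these failure probabilities at once. For power laws this is impossible, and the overhead is $\Theta(\log\log n)$.

The same methods show that $(1+\eps)$-approximate $\ell_p/\ell_p$ sparse recovery takes $\Theta(k\eps^{-p/2}\log n)$ measurements for every $0<p<2$, small $\eps$, and $n\ge\mathrm{poly}(k/\eps)$. This closes the gap left by Price and Woodruff. They also show that finding the top $k$ coordinates of an i.i.d.\ Pareto vector takes $\Omega(k\log(n/k))$ measurements.
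\end{abstract}

\section{Introduction}

The \emph{point query} problem is the basic primitive behind heavy hitters and sparse recovery. We store a linear sketch $Ax$ of a vector $x\in\R^n$, where $A$ is a random matrix with $m\ll n$ rows, and from it we must produce an estimate $\wh x_i$ of any requested coordinate. The standard solution is Count-Sketch~\cite{CCF02}. With $R$ hash tables of $O(k)$ counters each, its error is at most $\norm{\tail xk}_2/\sqrt k$ except with probability $e^{-\Omega(R)}$. Here $\tail xk$ is $x$ with its $k$ largest coordinates set to zero.

That guarantee describes a single point of the error distribution. Minton and Price~\cite{MP14} showed that the same sketch has a Gaussian tail up to that point: for all $t\le R$,
\begin{equation}\label{e:mp}
\Pr\left[|\wh x_i-x_i|>\sqrt{\frac tR}\cdot\frac{\norm{\tail xk}_2}{\sqrt k}\right]\le 2e^{-\Omega(t)} .
\end{equation}
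They gave a matching lower bound for inputs containing Gaussian noise. As they pointed out, it does not address the skewed inputs, such as power laws, on which sketches are mostly used.

On skewed inputs, a user with $m$ counters still has to choose between small errors and rare failures. For example, \eqref{e:mp} gives a typical error of $O(\sqrt R\,\norm x_1/m)$, while three tables give $O(\norm x_1/m)$~\cite{LPT21}. On Zipfian data, adding tables really does increase the average error~\cite{AIV19}. Is this conflict peculiar to Count-Sketch, or does every sketch have it? Existing lower bounds~\cite{DIPW10,JST11,PW11,MP14,KW26} treat one guarantee at a time, so they cannot say.

\paragraph{Our result.}
We characterize the achievable error distributions, up to a constant factor in the size of the sketch. Call $\norm\cdot:\R^n\to[0,\infty)$ a \emph{compressibility norm} if $\norm{e_1}=1$, $\norm{cx}=|c|\norm x$, and
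\begin{itemize}
\item[(i)] $\norm{x+y}\le\kappa(\norm x+\norm y)$ for an integer constant $\kappa\ge1$;
\item[(ii)] $\norm y\le\norm x$ whenever $\norm{\tail yk}_2\le\norm{\tail xk}_2$ for all $k\ge0$.
\end{itemize}
Examples are $\ell_p$ for $0<p\le2$ and, for $\alpha>1/2$, the \emph{power law norm}
\[
\norm x_{(\alpha)}=\max_{k\ge0}\ (k+1)^{\alpha-1/2}\norm{\tail xk}_2 .
\]
The latter is $O(1)$ exactly when the $j$th largest coordinate is $O(j^{-\alpha})$.

An \emph{error profile} is a sequence $0<\eps_1\le\dots\le\eps_T\le1$. An algorithm \emph{achieves} it if, for all $x$, $i$ and $t\in[T]$,
\[
\Pr\bigl[|\wh x_i-x_i|>\eps_t\norm x\bigr]\le e^{-t}.
\]
Define the \emph{price} of a coordinate of size $u$, and the \emph{cost} of the profile, by
\[
\psi(u)=\max_{t\in[T]}\ t\cdot\min\{1,u^2/\eps_t^2\}
\qquad\text{and}\qquad
M=\sup_{\norm x\le1}\ \sum_{j=1}^n\psi(x_j).
\]

\begin{theorem}\label{thm:main}
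Consider any compressibility norm and any error profile.
\begin{itemize}
\item[(a)] Some linear sketch achieves the profile with $O(M)$ measurements and an expected $O(T)$ nonzero entries per column.
\end{itemize}
Suppose further that $\eps_T\le1/(10\kappa)$ and that $n\ge2Me^{\gamma T}$ for a constant $\gamma\in(0,1]$.
\begin{itemize}
\item[(b)] Every linear sketch that achieves the profile uses $\Omega(M)$ measurements.
\item[(c)] For integer vectors with entries bounded by $U\ge(n/\eps_1)^2$, the optimal space of a turnstile streaming algorithm that achieves the profile is $\Theta(M\log U)$ bits, not counting its random bits.
\end{itemize}
\end{theorem}

Informally, the theorem says that
\[
m\ \approx\ \sum_j\log\frac1{\Pr[\text{error}>|x_j|]} .
\]
Every coordinate of the input must be paid for, according to the confidence with which the sketch would notice it. The quadratic part of $\psi$ shows that the phenomenon in~\eqref{e:mp} is general. Any guarantee can be extended by a Gaussian tail at smaller errors without changing its cost.

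\paragraph{Implications.}
Whether small errors conflict with rare failures depends on the class of inputs. For $\ell_p$ they do not. In particular, a sketch with $O(m)$ measurements satisfies
\[
\Pr\bigl[|\wh x_i-x_i|>t\norm x_1/m\bigr]\le e^{-t}\qquad\text{for all }t\in[m]
\]
(Corollary~\ref{cor:lp}). This is the Count-Min guarantee~\cite{CM05} for every number of tables simultaneously, and it improves the $\ell_1$ bound coming from~\eqref{e:mp} by a factor of $\sqrt{R/t}$. For nonnegative vectors and $p\le1/2$, a bound of this shape was obtained by Li, Zhang and Zhang~\cite{LZZ14} using dense stable matrices.

For power laws the conflict is real. The cost is $\Theta(\sum_t\eps_t^{-1/\alpha})$, so matching the best $m$-measurement sketch at every failure probability down to $1/n$ takes $\Theta(m\log\log n)$ measurements (Corollary~\ref{cor:power}). The Count-Sketch guarantee itself obeys an analog of Kraft's inequality. Providing it at each sparsity $k$ with failure probability $\delta_k$ takes $\Theta(\sum_k\log(1/\delta_k))$ measurements (Theorem~\ref{thm:kraft}). We also show that the size of Count-Sketch is optimal for top-$k$ recovery on the i.i.d.\ Pareto inputs that Minton and Price simulated (Theorem~\ref{thm:pareto}).

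\paragraph{Sparse recovery.}
In $\ell_p/\ell_p$ recovery we want any vector $\wh x$ with $\norm{\wh x-x}_p\le(1+\eps)\norm{\tail xk}_p$. Price and Woodruff~\cite{PW11} proved a tight lower bound for $p=2$, using the Gaussian channel argument that also underlies the lower bound in~\cite{MP14}. They observed that this argument does not extend easily to $p=1$. There they obtained
\[
\Omega\left(\frac{k}{\sqrt\eps\,\log^2(k/\eps)}\right)\qquad\text{and}\qquad O\left(\frac{k\log n\,\log^3(1/\eps)}{\sqrt\eps}\right),
\]
and $\Omega(k\log(n/k))$ is also known~\cite{DIPW10}. Nakos et al.~\cite{NSWZ18} obtained bounds with similar gaps for all $0<p<2$. We improve both sides, to $\Omega(k\eps^{-p/2}\log(n/k))$ and $O(k\eps^{-p/2}\log n)$ (Theorem~\ref{thm:lplp}).

\paragraph{Limitations.}
As in~\cite{MP14}, our sketches are fully random. Kacham et al.~\cite{KPTW23} have derandomized~\eqref{e:mp}, but we do not pursue that here. The lower bounds in Theorem~\ref{thm:main} cover failure probabilities down to any fixed power of $M/n$. Some restriction is needed, since $n$ measurements give no error at all. Condition (ii) excludes $\ell_p$ for $p>2$. Finally, our two bounds for sparse recovery match only when $k\le n^{1-\Omega(1)}$.

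\paragraph{Our Techniques.}
For the upper bound we give the nonzero entries of the sketch different magnitudes. A large entry amplifies a coordinate and yields an accurate estimate of it, but it also disturbs the other coordinates, so such entries must be rare. Small entries can be plentiful, and they supply the high-confidence bounds. If the entries are distributed like $a$, both effects are governed by the one function $F(u)=\E\min\{1,a^2u^2\}$. The noise in a measurement is under control when $\sum_jF(x_j)\le1/4$, and then an error of size $u$ has probability $e^{-\Omega(mF(u))}$. It remains to choose $a$ so that $mF\approx\psi$.

The noise bound uses the Fourier positivity argument of Minton and Price. The estimator reconciles confidence intervals of different levels, following Lepski~\cite{L90} and Devroye et al.~\cite{DLLO16}. Matching the distribution of the entries to a sum $\sum_jF(x_j)$ is familiar from moment estimation~\cite{I06,PeW24}.

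For the lower bound we replace Gaussian noise by a scaled copy of the input itself. If $x=\xi+\theta x'$, where $x'$ is distributed like $x$ and independent of $\xi$, then $m$ measurements carry at most $m\ln(1/\theta)$ nats about $\xi$. This is an entropy form of the geometric stacking of Do Ba et al.~\cite{DIPW10}, and the computation is standard for self-similar measures~\cite{FH09}. It makes no reference to a signal-to-noise ratio, so $\xi$ may contain spikes of many sizes. We hide a spike of size about $\eps_t$ among $e^{\Theta(t)}$ positions. The sketch must locate all the spikes, and their costs add.

For sparse recovery we add many such self-similar vectors and make a few of their spikes coincide. The resulting instance refines that of~\cite{PW11}. We analyze it like a simultaneous-message protocol for multiparty disjointness~\cite{BJKS02}.

\section{Preliminaries}

\paragraph{Notation.}
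We write $f\lesssim g$ for $f=O(g)$ and $f\gtrsim g$ for $f=\Omega(g)$. Implied constants may depend on $\kappa$, $\gamma$, $p$ and $\alpha$. Information is measured in nats. A linear sketch is a distribution over pairs consisting of a real matrix $A$ and a measurable map from $Ax$ to $\wh x$. The precision of the measurements is unlimited.

Condition (ii) makes a compressibility norm invariant under permutations. The power law norm satisfies (ii) by definition, and it satisfies (i) because $\norm{\tail{(x+y)}{2k}}_2\le\norm{\tail xk}_2+\norm{\tail yk}_2$. For $\ell_p$ with $p<2$, condition (ii) follows from the identities
\[
\sum_j\min\{x_j^2,s\}=\min_k\bigl(ks+\norm{\tail xk}_2^2\bigr)
\qquad\text{and}\qquad
|u|^p=c_p\int_0^\infty\min\{u^2,s\}\,s^{p/2-2}\,ds .
\]

To \emph{clamp} a number to a closed interval is to move it to the nearest point of the interval. This never increases its distance to a point of the interval, which gives the following.

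\begin{observation}\label{obs:clamp}
Clamp a number to a sequence of intervals in turn. Suppose that one of them lies in $[\mu-u,\mu+u]$ and that all later ones contain $\mu$. Then the result is within $u$ of $\mu$.
\end{observation}

The median of $r$ independent estimates, each failing with probability at most $\delta\le1/e$, fails with probability at most $(4\delta(1-\delta))^{r/2}\le\delta^{\Omega(r)}$. Hence:

\begin{observation}\label{obs:amplify}
At the expense of a constant factor in size, all failure probability bounds $\delta\le1/e$ of a point query algorithm can be replaced simultaneously by $\delta^5$.
\end{observation}

\section{Concentration Lemmas}

In this section and the next, $a$ is a symmetric random variable with finite support and $0<\Pr[a\ne0]\le1/2$. We put
\[
F(u)=\E\min\{1,a^2u^2\}.
\]
The first lemma adapts \cite[Lemma 3.1 and Corollary 3.2]{MP14}, with a truncated second moment in place of the variance.

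\begin{lemma}\label{l:smallball}
Let $Z=\sum_ja_jx_j$, where the $a_j$ are independent copies of $a$. If $\sum_jF(x_j/\sigma)\le1/4$, then $\Pr[|Z|<\eta\sigma]\ge\eta/5$ for all $0<\eta\le1$.
\end{lemma}
\begin{proof}
Scale so that $\sigma=1$. The characteristic function of $Z$ is $\phi(s)=\prod_j\E\cos(sax_j)$. Each factor lies in $[0,1]$, because $a=0$ with probability at least $1/2$. For $|s|\le2$ we have $1-\cos(sy)\le2\min\{1,y^2\}$, and therefore
\[
\phi(s)\ge1-2\sum_jF(x_j)\ge1/2 .
\]
For such $s$ we also have $1-\cos(s\eta)\ge s^2\eta^2/3$. The Fourier representation of the triangle function has a nonnegative integrand, so restricting it to $|s|\le2$ gives
\[
\Pr[|Z|<\eta]\ge\E\max\Bigl\{0,1-\frac{|Z|}\eta\Bigr\}
=\int_{-\infty}^\infty\frac{1-\cos(s\eta)}{\pi\eta s^2}\,\phi(s)\,ds
\ge\frac{2\eta}{3\pi}\ge\frac\eta5 .\qedhere
\]
\end{proof}

Next we need a confidence interval built from estimates of unequal quality. Suppose we know numbers $a_1,\dots,a_m$ and, whenever $a_r\ne0$, a \emph{vote} $v_r$. For a scale $\lambda>0$, give vote $r$ the weight $w_r=\min\{1,\lambda|a_r|\}$ and define
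\[
D_+(\zeta)=\sum_rw_r\bigl(\one[v_r>\zeta]-\tfrac12\bigr),\qquad
D_-(\zeta)=\sum_rw_r\bigl(\one[v_r<\zeta]-\tfrac12\bigr),
\]
\[
I_\lambda=\bigl\{\zeta:\ \max\{D_+(\zeta),D_-(\zeta)\}\le mF(\lambda)/20\bigr\}.
\]
This is a closed interval, possibly unbounded. It contains every weighted median of the votes.

\begin{lemma}\label{l:interval}
Let $(a_r,Z_r)$, for $r\in[m]$, be independent copies of $(a,Z)$, where $Z$ is symmetric, independent of $a$, and satisfies the conclusion of Lemma~\ref{l:smallball}. Let $v_r=\mu+Z_r/a_r$. Then with probability at least $1-4e^{-\Omega(mF(\lambda))}$,
\[
\mu\in I_\lambda\subset[\mu-\lambda\sigma,\ \mu+\lambda\sigma].
\]
\end{lemma}
\begin{proof}
For fixed $\zeta$, each of $D_\pm(\zeta)$ is a sum of $m$ independent terms that are bounded by $1/2$ and have second moment $F(\lambda)/4$. By Bernstein's inequality, a deviation of $mF(\lambda)/20$ from the mean in a given direction has probability $e^{-\Omega(mF(\lambda))}$.

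By symmetry $\E D_\pm(\mu)\le0$. So $\mu\in I_\lambda$ unless one of two such deviations occurs. Given $a_r\ne0$,
\[
\Pr[v_r<\mu+\lambda\sigma\mid a_r]=\tfrac12+\tfrac12\Pr\bigl[|Z_r|<\lambda\sigma|a_r|\bigm| a_r\bigr]\ge\tfrac12+\tfrac{1}{10}w_r .
\]
Thus $\E D_-(\mu+\lambda\sigma)\ge m\E[w_1^2]/10=mF(\lambda)/10$. Barring a third deviation, $D_-(\mu+\lambda\sigma)>mF(\lambda)/20$. Since $D_-$ is nondecreasing, $I_\lambda$ then lies below $\mu+\lambda\sigma$. The other side is symmetric.
\end{proof}

\section{Weighted Count-Sketch}

\emph{Weighted Count-Sketch} uses an $m\times n$ matrix $A$ whose entries are independent copies of $a$. The function $F$ rises continuously from $0$ to $\Pr[a\ne0]$ and attains that value. Let $\lambda_j$ be the least $\lambda>0$ with $F(\lambda)=2^{-j}\Pr[a\ne0]$, and let $J\ge0$ be the least index with $mF(\lambda_J)\le1$.

To estimate $x_i$, set $a_r=A_{ri}$ and form the votes $v_r=(Ax)_r/a_r$. Start from a weighted median at scale $\lambda_J$, or from $0$ if there are no votes. Then clamp to $I_{\lambda_J},I_{\lambda_{J-1}},\dots,I_{\lambda_0}$ in that order. The estimator does not need to know the size of $x$.

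\begin{theorem}\label{thm:weighted}
If $\sum_jF(x_j/\sigma)\le1/4$, then for each index $i$ and all $u>0$, weighted Count-Sketch satisfies
\[
\Pr\bigl[|\wh x_i-x_i|>u\sigma\bigr]\le2e^{-\Omega(mF(u))}.
\]
\end{theorem}
\begin{proof}
We have $v_r=x_i+Z_r/a_r$, where $Z_r=\sum_{j\ne i}A_{rj}x_j$. So Lemmas~\ref{l:smallball} and~\ref{l:interval} apply with $\mu=x_i$.

If $u<\lambda_J$, then $mF(u)\le1$ and the claim is trivial. Otherwise let $j$ be the least index with $\lambda_j\le u$, so that $F(\lambda_j)\ge F(u)/2$. By Observation~\ref{obs:clamp}, the error is at most $u\sigma$ if the event of Lemma~\ref{l:interval} holds at each of $\lambda_j,\dots,\lambda_0$. For some $s\gtrsim mF(u)$, the failure probability is therefore at most
\[
\min\Bigl\{1,\sum_{l\ge0}4e^{-2^ls}\Bigr\}\le\min\{1,7e^{-s}\}\le2e^{-s/3}.\qedhere
\]
\end{proof}

Suppose that $a$ is $\pm1$ with total probability $1/(4B)$ and is zero otherwise. Then all weights are equal and the estimate is the ordinary median. Taking $B=2k$, $m=8Rk$ and $\sigma=\norm{\tail xk}_2/\sqrt k$ recovers the bound~\eqref{e:mp} for a Count-Sketch with independent counters. We record what Lemma~\ref{l:interval} says about this case at $\lambda=1$.

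\begin{corollary}\label{cor:interval}
For $B,t\ge1$, there is a sketch with $O(Bt)$ measurements that returns a closed interval $I$ for each index $i$, with the following property. If $\sum_j\min\{1,x_j^2/\sigma^2\}\le B$, then with probability at least $1-e^{-t}$ we have $x_i\in I\subset[x_i-\sigma,x_i+\sigma]$.
\end{corollary}

If $x$ has at most $B$ nonzero coordinates, then letting $\sigma\to0$ shows that the conclusion holds with $\sigma=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $f(s)=\psi(\sqrt s)$, and let $g$ be the least concave majorant of $f$ on $[0,\infty)$. The function $f$ is nondecreasing and $f(s)/s$ is nonincreasing. Hence $s'\mapsto f(s)(1+s'/s)$ majorizes $f$ for every $s>0$, and so $f\le g\le2f$.

Equivalently, $g$ is the least nonnegative concave function lying above the points $(\eps_t^2,t)$. It is therefore piecewise linear, vanishes at $0$, has its corners among the $\eps_t^2$, and eventually equals $T$. Thus
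\[
g(s)=\sum_tc_t\min\{1,s/\eps_t^2\}\qquad\text{with }c_t\ge0\text{ and }\sum_tc_t=T .
\]
Let $a$ be $\pm1/\eps_t$ with total probability $c_t/(8M)$ for each $t$, and zero otherwise. Since $M\ge\psi(1)=T$, we have $\Pr[a\ne0]=T/(8M)\le1/8$. Moreover $F(u)=g(u^2)/(8M)$. This gives $F(\eps_t)\ge t/(8M)$ and, for every $x\neq0$,
\[
\sum_jF(x_j/\norm x)\le\frac{2M}{8M}=\frac14 .
\]
Take $m=\lceil CM\rceil$ for a large constant $C$. Theorem~\ref{thm:weighted} bounds the failure probability at $\eps_t$ by $2e^{-\Omega(Ct)}\le e^{-t}$. A column has $mT/(8M)=O(T)$ nonzero entries in expectation.
\end{proof}

\section{Lower Bound on Point Queries}

The following lemma takes the place of the capacity of the Gaussian channel.

\begin{lemma}\label{l:selfsimilar}
Let $0<\theta<1$, and let $X$ be a random vector in $\R^n$ with $\E\ln(1+\norm X_2)<\infty$. Suppose that $X=\xi+\theta X'$, where $X'$ is distributed like $X$ and is independent of $\xi$. Then for every $A\in\R^{m\times n}$,
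\[
I(\xi;AX)\le m\ln(1/\theta).
\]
\end{lemma}
\begin{proof}
Let $G,G'$ be independent standard Gaussians in $\R^m$, and let $\delta>0$. Put
\[
Y'=AX'+\delta G'\qquad\text{and}\qquad Y=A\xi+\theta Y'+\delta\sqrt{1-\theta^2}\,G .
\]
Then $Y$ is $AX$ plus $\delta$ times an independent standard Gaussian, so $Y$ and $Y'$ have the same law. This law has a bounded density and a finite logarithmic moment, so its differential entropy $h$ is finite. Hence
\[
I(\xi;Y)=h(Y)-h\bigl(\theta Y'+\delta\sqrt{1-\theta^2}\,G\bigr)\le h(Y)-h(\theta Y')=m\ln(1/\theta).
\]
Now let $\delta\to0$, using that mutual information is lower semicontinuous under weak convergence.
\end{proof}

Fix $N$ disjoint blocks of coordinates, of sizes $b_1,\dots,b_N\ge2$, and heights $z_1,\dots,z_N>0$. A \emph{placement} is a vector that has one entry equal to $z_j$ in block $j$, for each $j$, and is zero elsewhere. A \emph{stack} with ratio $\theta$ is a finite or infinite sum $y^{(0)}+\theta y^{(1)}+\theta^2y^{(2)}+\cdots$, where each $y^{(d)}$ is a placement.

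\begin{proposition}\label{p:stack}
Let $\theta\le1/4$. Suppose that a sketch with $m$ measurements satisfies
\[
\Pr\bigl[|\wh x_i-x_i|\ge z_j/3\bigr]\le\frac1{16b_j}
\]
for every stack $x$, every $j$, and every $i$ in block $j$. Then $m\ln(1/\theta)\ge\frac12\sum_j\ln b_j$.
\end{proposition}
\begin{proof}
Let $x$ be an infinite stack of independent uniform placements, and let $\pi_j$ be the position used by $y^{(0)}$ in block $j$. Then $x_{\pi_j}\ge z_j$, while the other entries of the block are at most $z_j\theta/(1-\theta)\le z_j/3$. By a union bound, the largest estimate in block $j$ is at $\pi_j$ with probability at least $15/16$.

Let $\rho$ be the randomness of the sketch. The binary entropy of $1/16$ is below $0.24$, so Fano's inequality gives
\[
H(\pi_j\mid Ax,\rho)\le0.24+\tfrac1{16}\ln b_j\le\tfrac12\ln b_j .
\]
The $\pi_j$ are independent and uniform, and hence
\begin{equation}\label{e:fano}
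I(y^{(0)};Ax\mid\rho)\ge\tfrac12\sum_j\ln b_j .
\end{equation}
By Lemma~\ref{l:selfsimilar}, the left side is at most $m\ln(1/\theta)$.
\end{proof}

To apply this, we merge the small coordinates of a costly vector into spikes that the sketch must notice. Assume $\eps_T\le1/(10\kappa)$, and let $h_t\le1$ be the power of two in $[5\kappa\eps_t,10\kappa\eps_t)$.

\begin{lemma}\label{l:merge}
There are $t_1,\dots,t_N\in[T]$ such that $z=(h_{t_1},\dots,h_{t_N},0,\dots,0)$ has $\norm z\le1$, and $M\lesssim\sum_jt_j\le M$.
\end{lemma}
\begin{proof}
Choose $x$ with $\norm x\le1$ and $\sum_i\psi(x_i)\ge M/2$. Assign to each coordinate the $t$ that attains the maximum in $\psi(x_i)$, rounded down to a power of two. Let $k_t$ be the sum of $\min\{1,x_i^2/h_t^2\}$ over the coordinates assigned to $t$. Since $\eps_t$ is nondecreasing and $h_t\le10\kappa\eps_t$,
\[
\sum_t t\,k_t\ge\frac M{400\kappa^2}.
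\]

Among the coordinates assigned to $t$, greedily form disjoint groups in which the sum of $\min\{1,x_i^2/h_t^2\}$ lies in $[1,2)$. This gives at least $(k_t-1)/2$ groups, each of $\ell_2$ norm at least $h_t$. Let $z$ have one coordinate $h_t$ for each group. The $k$ largest coordinates of $x$ meet at most $k$ groups, so $\norm{\tail zk}_2\le\norm{\tail xk}_2$ for all $k$. Thus $\norm z\le1$.

The powers of two in $[T]$ sum to less than $2T$, so this $z$ has $\sum_jt_j\ge M/(800\kappa^2)-T$. The vector $h_Te_1$ has $\sum_jt_j=T$. The better of the two has $\sum_jt_j\gtrsim M$. In either case $\sum_jt_j\le\sum_j\psi(z_j)\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Observation~\ref{obs:amplify}, we may assume that the failure probability at $\eps_t$ is at most $e^{-5t}$. Take the heights $z_j=h_{t_j}$ from Lemma~\ref{l:merge}, block sizes $b_j=\lceil e^{\gamma t_j}\rceil$, and $\theta=1/(4\kappa)$. The blocks fit in $[n]$, because $N\le M$ and $b_j\le2e^{\gamma T}$.

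Every placement has norm at most $1$. The supremum $s$ of the norms of all stacks is finite and satisfies $s\le\kappa(1+\theta s)$, so $s\le4\kappa/3$. Therefore $\eps_{t_j}\norm x<z_j/3$ for every stack $x$. Also $e^{-5t_j}\le1/(16b_j)$. Proposition~\ref{p:stack} now gives $m\gtrsim\sum_j\gamma t_j\gtrsim M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For the upper bound, round each $\eps_t$ down to a power of two. This increases $M$ by a factor of at most $4$. The sketch from part (a) then has integer entries, and its counters are at most $2nU/\eps_1\le2U^2$ in magnitude.

The lower bound is an augmented indexing argument, as in~\cite{DIPW10,JST11}. Amplify, and choose the blocks, heights and $\theta$, as in part (b). Let $\Lambda=\lfloor\log_{4\kappa}(Uh_1)\rfloor\gtrsim\log U$. For $d=0,\dots,\Lambda-1$, insert $(4\kappa)^dy^{(d)}/h_1$ into the stream, where the $y^{(d)}$ are independent uniform placements. All entries are integers bounded by $U$. Let $\Pi$ be the resulting memory state.

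Given $\Pi$, the random bits $\rho$, and the placements with index above $d$, we can continue the stream by deleting those placements. What remains is a known multiple of a stack with leading term $y^{(d)}$. The argument for~\eqref{e:fano} shows that
\[
I\bigl(y^{(d)};\Pi\bigm|\rho,y^{(d+1)},\dots,y^{(\Lambda-1)}\bigr)\ge\tfrac12\sum_j\ln b_j\gtrsim M .
\]
Summing over $d$ by the chain rule gives $H(\Pi)\gtrsim M\log U$.
\end{proof}

\section{Tight Bounds for Compressible Signals}

A single guarantee, with error $\eps$ and failure probability $e^{-t}$, is a constant profile of length $t$. Its cost is $tk$, where $k=\sup_{\norm x\le1}\sum_j\min\{1,x_j^2/\eps^2\}$. A Count-Sketch with $O(t)$ tables of $O(k)$ counters provides this guarantee. So, in the range of Theorem~\ref{thm:main}(b), Count-Sketch is optimal for every compressibility norm at the one failure probability for which it is tuned. With $m$ measurements the resulting error is $\Theta((t/m)^{1/p})$ for $\ell_p$ and $\Theta((t/m)^\alpha)$ for power laws. We now ask whether these errors can be attained for all $t$ together.

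\begin{corollary}\label{cor:lp}
For $0<p\le2$ there is a sketch with $O(m)$ measurements such that, for all $x$, $i$ and $t\in[m]$,
\[
\Pr\bigl[|\wh x_i-x_i|>(t/m)^{1/p}\norm x_p\bigr]\le e^{-t}.
\]
\end{corollary}
\begin{proof}
Since $\min\{1,y^2\}\le|y|^p$, this profile has $\psi(u)\le m|u|^p$. Thus $M\le m$.
\end{proof}

\begin{corollary}\label{cor:power}
For the power law norm $\norm\cdot_{(\alpha)}$ and $n\ge\eps_1^{-1/\alpha}$, the cost of a profile is $\Theta(\sum_t\eps_t^{-1/\alpha})$. In particular, suppose $C\log n\le m\le n^{0.9}$ for a large constant $C$. Then achieving $\eps_t=\Theta((t/m)^\alpha)$ for all $t\le\ln n$ takes $\Theta(m\log\log n)$ measurements.
\end{corollary}
\begin{proof}
Since the profile is nondecreasing,
\[
\#\{t:\eps_t\le|u|\}\le\psi(u)\le\sum_t\min\{1,u^2/\eps_t^2\}.
\]
If $\norm x_{(\alpha)}\le1$, then the $j$th largest coordinate of $x$ is $O(j^{-\alpha})$. Hence $\sum_j\min\{1,x_j^2/\eps_t^2\}\lesssim\eps_t^{-1/\alpha}$, which bounds $M$ from above.

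Conversely, the vector $x_j=cj^{-\alpha}$ has norm at most $1$ for a constant $c\le1$, and $\psi(cu)\ge c^2\psi(u)$. Thus $M\ge c^2\sum_t\lfloor\eps_t^{-1/\alpha}\rfloor$. The last claim follows from Theorem~\ref{thm:main}, since $\sum_{t\le\ln n}m/t=\Theta(m\log\log n)$.
\end{proof}

A slightly heavier tail removes the overhead. For instance, $\eps_t=(t\ln^2(3t)/m)^\alpha$ has cost $O(m)$.

The next theorem concerns the Count-Sketch guarantee itself, with no norm fixed in advance.

\begin{theorem}\label{thm:kraft}
Let $0<\delta_1\le\dots\le\delta_K\le1/e$, and put $M=\sum_k\ln(1/\delta_k)$. There is a sketch with $O(M)$ measurements such that, for all $x$, $i$ and $k\in[K]$,
\[
\Pr\bigl[|\wh x_i-x_i|>\norm{\tail xk}_2/\sqrt k\bigr]\le\delta_k .
\]
If $n\ge2M\delta_1^{-\gamma}$ for a constant $\gamma\in(0,1]$, then $\Omega(M)$ measurements are necessary.
\end{theorem}
\begin{proof}
Write $t_k=\ln(1/\delta_k)$. For each $t=1,2,4,\dots$ with $t\le t_1$, let $k(t)$ be the largest $k$ with $t_k\ge t$. Apply Corollary~\ref{cor:interval} with $B=2k(t)$ and failure probability $e^{-4t}$, which allows $\sigma=\norm{\tail x{k(t)}}_2/\sqrt{k(t)}$. Clamp to these intervals in order of increasing $t$. The number of measurements is of order $\sum_tt\,k(t)\le2\sum_kt_k$.

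Given $k$, take the $t$ with $t\le t_k<2t$. Then $k\le k(t)$. By Observation~\ref{obs:clamp}, the guarantee for $k$ fails with probability at most $\sum_{l\ge0}e^{-4\cdot2^lt}\le e^{-2t}\le\delta_k$.

For the lower bound, amplify and apply Proposition~\ref{p:stack} twice. First take one block of size $\lceil e^{\gamma t_1}\rceil$, with height $1$ and $\theta=1/5$. Every stack has $\norm{\tail x1}_2\le1/4$, so $m\gtrsim t_1$.

Then take $\theta=1/4$ and, for each $j\le K/12$, a block of size $\lceil e^{\gamma t_{12j}}\rceil$ with height $1/j$. Removing the $\lfloor k2^{-d-1}\rfloor$ largest entries of each $y^{(d)}$ shows that every stack has
\[
\norm{\tail xk}_2\le\sum_{d\ge0}4^{-d}\sqrt{2^{d+2}/k}<4/\sqrt k .
\]
The guarantee for $k=12j$ therefore gives error below $1/(3j)$, and so $m\gtrsim\sum_jt_{12j}$. Finally, $M\le11t_1+12\sum_jt_{12j}$.
\end{proof}

Lemma~\ref{l:selfsimilar} also applies directly to i.i.d.\ power law inputs. We use a standard bound on guessing.

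\begin{lemma}\label{l:guess}
Let $X=(X_1,\dots,X_s)$ have independent components, let $Y$ be any random variable, and let $f_j(X_j,Y)\in\{0,1\}$. Suppose that $\sum_j\E f_j(X_j,y)\le\nu$ for every fixed $y$. Then for all $\lambda>0$,
\[
\lambda\,\E\sum_jf_j(X_j,Y)\le I(X;Y)+e^\lambda\nu .
\]
\end{lemma}
\begin{proof}
If $Y$ were independent of $X$, then $\exp(\lambda\sum_jf_j)$ would have mean at most $\exp(e^\lambda\nu)$. Apply the Donsker--Varadhan inequality to the joint law and the product law.
\end{proof}

\begin{theorem}\label{thm:pareto}
Fix $\alpha>0$, and let the $x_i$ be independent with $\Pr[x_i>u]=u^{-1/\alpha}$ for $u\ge1$. Suppose that from $m$ linear measurements one can output a set $Q$ of $k$ indices that contains, in expectation, at least half of the $k$ largest coordinates. If $n/k$ exceeds a large constant, then $m\gtrsim k\log(n/k)$.
\end{theorem}
\begin{proof}
The Pareto distribution is a generalized gamma convolution~\cite{T77}, and so it is self-decomposable~\cite{B92}. That is, for every $\theta\in(0,1)$ we can write $x=\xi+\theta x'$, where $x'$ is distributed like $x$, and $\xi$ is independent of $x'$ and has i.i.d.\ nonnegative coordinates.

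Choose $u$ with $nu^{-1/\alpha}=16k$. By Chebyshev's inequality, the $k$ largest coordinates all exceed $u$ with probability at least $7/8$. Choose the constant $\theta$ so that $16(2\theta)^{1/\alpha}=1/8$. Then the expected number of $i$ with $\theta x_i'>u/2$ is $k/8$. Consequently
\[
\E\,\#\{i\in Q:\xi_i>u/2\}\ge k/2-k/8-k/8=k/4 .
\]
For a fixed set of size $k$ the same expectation is $O(k^2/n)$, because $\xi_i\le x_i$. Apply Lemma~\ref{l:guess} with $\lambda=\ln(n/k)$, and then Lemma~\ref{l:selfsimilar}, for each outcome of the sketch's randomness. Averaging gives
\[
(k/4)\ln(n/k)\le m\ln(1/\theta)+O(k).\qedhere
\]
\end{proof}

\section{Tight Bounds for Sparse Recovery}

\begin{theorem}\label{thm:lplp}
Fix $0<p<2$. Consider linear sketches that, for each $x\in\R^n$, with probability at least $2/3$ output a vector $\wh x$ with
\[
\norm{\wh x-x}_p\le(1+\eps)\norm{\tail xk}_p .
\]
For $\eps\le1$, there is such a sketch with $O(k\eps^{-p/2}\log n)$ measurements. There are constants $\eps_0,C>0$ such that, if $\eps\le\eps_0$ and $n\ge k\eps^{-C}$, every such sketch uses $\Omega(k\eps^{-p/2}\log(n/k))$ measurements.
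\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower}. For the upper bound we follow Price and Woodruff in offsetting the error on the top $k$ coordinates by recovering part of the tail. They use a separate sketch for each sampling rate. We handle all rates at once by scaling the coordinates randomly, as in precision sampling~\cite{AKO11}.

\begin{proof}[Proof of the upper bound]
Let $q=\max\{p,2-p\}$, so that $p\le q<2\le p+q$. Let $B=\lceil C_2k\eps^{-p/2}\rceil$ for a large constant $C_2$. Put $y_j=x_j\omega_j^{-1/q}$, where the $\omega_j$ are independent and uniform on $(0,1)$.

Apply Corollary~\ref{cor:interval} to $x$ and to $y$, with a large constant times $B$ in place of $B$ and with failure probability $1/(100n)$. After undoing the scaling, we have two intervals for each $x_i$. Output the point of their intersection that is closest to $0$, or $0$ if they are disjoint. When both intervals contain $x_i$, this ensures that $|\wh x_i-x_i|\le|x_i|$.

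For the analysis, order the coordinates by decreasing magnitude. If $x$ has at most $3B$ nonzero coordinates, then it is recovered exactly with probability at least $0.98$. Otherwise choose $\eta>0$ with $\sum_j\min\{1,|x_j|/\eta\}^q=3B$. For $j>B$ put
\[
\beta_j=\min\{1,|x_j|/\eta,|x_{2B}|/\eta\},\qquad\text{and let}\qquad S_r=\frac1B\sum_{j>B}\beta_j^r,\quad S=S_{p+q}.
\]
Then $1\le S_q\le3$ and $\max_j\beta_j^{p+q}\le S\le3$. Jensen's inequality, with weights proportional to $\beta_j^q$, gives
\begin{equation}\label{e:jensen}
S_2\lesssim S^{(2-q)/p}\qquad\text{and}\qquad S_p\gtrsim S^{1-q/p}.
\end{equation}
The first bound uses $2-q\le p$, and the second uses $p\le q$.

The first sketch allows $\sigma=\eta\sqrt{S_2}$. Indeed, in $\sum_j\min\{1,x_j^2/\sigma^2\}$, the indices with $j\le2B$ or $|x_j|\ge\eta$ contribute at most $5B$, and the others contribute at most $B$. For the second sketch, integrating over $\omega_j$ gives
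\[
\E\min\{1,y_j^2/\eta^2\}\le\frac2{2-q}\min\{1,|x_j|/\eta\}^q .
\]
By Markov's inequality, that sketch allows $\sigma=\eta/4$ with probability at least $0.99$. If $\omega_j\le\beta_j^q$, then $|y_j|\ge\eta$, so the error at $j$ is at most $|x_j|/4$. Altogether, with probability at least $0.97$,
\begin{equation}\label{e:account}
\norm{\wh x-x}_p^p\le\norm{\tail xk}_p^p+O\bigl(k\eta^pS^{1-q/2}\bigr)-(1-4^{-p})\eta^pG,
\qquad\text{where }G=\sum_{j>B}\beta_j^p\,\one[\omega_j\le\beta_j^q].
\end{equation}
The middle term is the error on the top $k$ coordinates, bounded using~\eqref{e:jensen}. Let $C_1$ be a large constant, chosen before $C_2$. There are two cases.

Suppose $S^{q/2}\ge C_1k/B$. The variable $G$ has mean $BS$ and variance at most $S^{p/(p+q)}\cdot BS$. Since $p+q\ge2$ and $S\le3$, the ratio of its variance to its squared mean is at most
\[
\frac1{BS^{q/(p+q)}}\le\frac3{BS^{q/2}}\le\frac3{C_1}.
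\]
So with probability at least $0.99$ we have $G\ge BS/2\ge C_1kS^{1-q/2}/2$. The last term of~\eqref{e:account} then outweighs the middle one.

Suppose instead that $S^{q/2}<C_1k/B$. By~\eqref{e:jensen}, $\norm{\tail xk}_p^p\ge\eta^pBS_p\gtrsim\eta^pBS^{1-q/p}$. The ratio of the middle term of~\eqref{e:account} to $\norm{\tail xk}_p^p$ is therefore at most a constant times
\[
\frac kB\bigl(S^{q/2}\bigr)^{2/p-1}\le C_1^{2/p-1}\Bigl(\frac kB\Bigr)^{2/p}\le C_1^{2/p-1}C_2^{-2/p}\,\eps .
\]
For large $C_2$ this gives $\norm{\wh x-x}_p\le(1+\eps)\norm{\tail xk}_p$.
\end{proof}

\appendix

\section{Proof of the Lower Bound for Sparse Recovery}\label{app:lower}

We plant $k$ tall spikes in a sum of stacks. We then show that a small sketch locates few of the planted spikes, and too few of the other spikes to make up for missing them.

Let $c\le1$ be a small constant, and set
\[
L=\lfloor c/\sqrt\eps\rfloor,\qquad N=k\lceil L^{1+p}\rceil,\qquad b=\lfloor n/N\rfloor .
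\]
By taking $\eps_0$ small, we may assume that $L$ exceeds any given constant. By taking $C$ large, we may assume that $b$ exceeds any given constant power of $L$ and that $\ln b\gtrsim\log(n/k)$.

Take $N$ disjoint blocks of size $b$, and let $J$ be a uniformly random set of $k$ of them. For each $l\in[L]$, each depth $d\ge0$ and each block, place a spike of height $2^{-d}$ at a uniform position in the block. The positions are independent, with one exception. In each block $j\in J$, the $L$ spikes of depth $0$ share a position $S_j$. We regard them as one \emph{planted} spike of height $L$, and we call all other spikes \emph{ordinary}.

Let $W_l$ be the sum of the spikes with index $l$, and let $x=W_1+\dots+W_L$. The entries of $x$ are nonnegative and sum to $2L$ in each block.

Say that a spike is \emph{found} if its position is among the $r=\lfloor\sqrt b\rfloor$ positions of its block where $|\wh x_i|$ is largest, with ties broken by index. Let $\Phi$ be the sum of the $p$th powers of the heights of the found spikes.

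\begin{lemma}\label{l:found}
$\E\Phi\lesssim m/\ln b+NLb^{-1/4}$.
\end{lemma}
\begin{proof}
It suffices to prove this for each fixed matrix and decoder.

Consider first the planted spikes, and write $S=(S_j)_{j\in J}$. Taken alone, $W_1$ is a stack of independent uniform placements with ratio $1/2$, and it is independent of $J$. Let $\pi=(\pi_1,\dots,\pi_N)$ be its positions at depth $0$. Lemma~\ref{l:selfsimilar} gives $I(\pi;AW_1)\le m$. Han's inequality gives $H(\pi_J\mid AW_1,J)\ge\frac kNH(\pi\mid AW_1)$, and so $I(S;AW_1\mid J)\le km/N$. The same holds for every $W_l$. The $W_l$ are independent given $J$ and $S$, so
\[
I(S;Ax\mid J)\le\sum_{l=1}^LI(S;AW_l\mid J)\le\frac{Lkm}N\le mL^{-p}.
\]

Now let $O_d$ be the list of positions of the ordinary spikes of depth at most $d$. Let $x^\circ$ be obtained from $x$ by replacing each planted spike with $L$ unit spikes at fresh independent positions in its block, and let $S^\circ$ list these positions. All spikes of $x^\circ$ are independent. Given $J$, $S$ and $S^\circ$, both $x$ and $x^\circ$ differ from the sum of the ordinary spikes by a known vector. The ordinary spikes are independent of $S$ and $S^\circ$ given $J$, so
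\begin{align*}
I(O_d;Ax\mid J)&\le I(O_d;Ax\mid J,S)=I(O_d;Ax^\circ\mid J,S^\circ)\\
&\le I(O_d,S^\circ;Ax^\circ\mid J)\le(d+1)m .
\end{align*}
The last step is Lemma~\ref{l:selfsimilar} for $x^\circ$, with $\theta=2^{-d-1}$.

Condition on $J$ and apply Lemma~\ref{l:guess} with $\lambda=\frac14\ln b$. If the sketch carries information $I$ about $s$ independent spikes, then at most $4(I+sb^{-1/4})/\ln b$ of them are found in expectation. There are $k$ planted spikes and at most $NL$ ordinary spikes at each depth. Hence
\[
\E\Phi\le\frac4{\ln b}\Bigl(L^p\bigl(mL^{-p}+kb^{-1/4}\bigr)+\sum_{d\ge0}2^{-pd}\bigl((d+1)m+NLb^{-1/4}\bigr)\Bigr).
\]
Since $kL^p\le N$, this proves the lemma.
\end{proof}

\begin{lemma}\label{l:account}
There are a number $P\lesssim NL$ and a random variable $Z\ge0$ with $\E Z\lesssim NL^{-2}$ such that
\[
\norm{\tail xk}_p^p\le P+Z\qquad\text{and}\qquad\norm{\wh x-x}_p^p\ge P+kL^p-\Phi-Z .
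\]
\end{lemma}
\begin{proof}
Let $D=\lceil C_3\log_2L\rceil$ and $\tau=L^{-C_3}$, where $C_3$ is a large constant depending on $p$. Call a spike \emph{shallow} if its depth is at most $D$; this includes the planted spikes. Call a block \emph{clean} if its shallow spikes have distinct positions. Let $P_j\lesssim L$ be the sum of the $p$th powers of the heights of the shallow ordinary spikes in block $j$. Put $P=\sum_jP_j$, which does not depend on $J$.

Let $v$ be the sum of the ordinary spikes, and let $v^{(j)}$ be its restriction to block $j$. Since $x-v$ is $k$-sparse, $\norm{\tail xk}_p\le\norm v_p$. If $p\le1$, subadditivity gives $\norm{v^{(j)}}_p^p\le P_j+O(L2^{-pD})$. If $p>1$, then $\norm{v^{(j)}}_p\le2L$ always, and $\norm{v^{(j)}}_p\le P_j^{1/p}+L2^{-D}$ in a clean block. In both cases, $\norm{v^{(j)}}_p^p$ is at most $P_j+L^{-2}$ in a clean block and is $O(L^2)$ in any block.

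Next let $\Phi_j$ be the contribution of block $j$ to $\Phi$. We claim that a clean block contributes at least
\[
P_j+L^p\,\one[j\in J]-\Phi_j-L^{-2}
\]
to $\norm{\wh x-x}_p^p$.

Suppose first that $|\wh x_i|\ge\tau$ at $r$ or more positions of the block. At most $4L/\tau$ positions have $x_i\ge\tau/2$, so the contribution is at least $(r-4L/\tau)(\tau/2)^p$. This exceeds $P_j+L^p$ when $b$ is at least a large enough power of $L$.

Otherwise, $|\wh x_i|<\tau$ at the position of every spike that is not found. Such a spike, of height $h\le L$, has $x_i\ge h$. Its position therefore contributes at least
\[
\max\{h-\tau,0\}^p\ge h^p-O\bigl(L\tau^{\min\{p,1\}}\bigr).
\]
The block has at most $L(D+1)$ shallow spikes, and their positions are distinct. Summing over those that are not found proves the claim for large $C_3$.

Both inequalities of the lemma now hold if we let $Z$ be $NL^{-2}$ plus $O(L^2)$ times the number of blocks that are not clean. A block fails to be clean with probability at most $L^2(D+1)^2/b\le L^{-4}$, so $\E Z\lesssim NL^{-2}$.
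\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lplp}]
We have $(1+\eps)^p\le1+3\eps$. So whenever recovery succeeds, Lemma~\ref{l:account} gives
\[
kL^p\le3\eps P+\Phi+5Z .
\]
Now $\eps P\lesssim\eps NL\le2c^2kL^p$. We choose $c$ so that $3\eps P\le kL^p/2$. Then $\Phi+5Z\ge kL^p/2$ with probability at least $2/3$. Taking expectations, and using Lemma~\ref{l:found} with $b\ge L^{12}$, we get
\[
kL^p\lesssim\frac m{\ln b}+NL^{-2}\lesssim\frac m{\ln b}+kL^{p-1}.
\]
For large $L$ the last term can be absorbed into the left side. Therefore $m\gtrsim kL^p\ln b\gtrsim k\eps^{-p/2}\log(n/k)$.
\end{proof}

\end{document}
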